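# Monotone Events, Hazard Rate Twisting and Cross–Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $z=e^{-L}=\mathbb P(H(Y_1,\dots,Y_n)\ge x)$, where the $Y_i$ are independent with arbitrary distributions and $H$ is increasing but otherwise unknown. When all hazard rates are twisted by one common factor, the cross-entropy choice of the factor is shown to be asymptotically variance minimal for every such model, provided $n=o((L/\log L)^{2/3})$. This rate cannot be improved. For fixed $n$ and an elite fraction below $e^{-n}$, the adaptive cross-entropy algorithm finds the factor with $O(\log L)$ evaluations of $H$.

For i.i.d. $Y_i$ and symmetric $H$, nonparametric maximum likelihood leads to an explicit change of measure with relative variance at most $e^{CG}$, where $G=L^{1/2}+L^{1/3}(\log n)^{2/3}$. It is thus logarithmically efficient, for light and heavy tails alike, whenever $\log n=o(L)$. For large $L$ and $L^{1/2}\le n\le e^{cL}$, every algorithm needs $e^{cG}$ evaluations on some such model.

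**Key Words** ALGORITHMIC COMPLEXITY, CONVEX MINORANT, CROSS-ENTROPY, GRENANDER ESTIMATOR, HAZARD RATE TWISTING, IMPORTANCE SAMPLING, MAXIMUM LIKELIHOOD, RARE EVENT

## 1 Introduction

Importance sampling (IS) schemes for rare events are usually derived from an asymptotic description of how the event occurs. This paper shows that for increasing events no such description is needed.

Our starting point is the work of Asmussen, Kroese & Rubinstein [4] on $\mathbb P(Y_1+\cdots+Y_n>x)$ with heavy-tailed $Y_i$. Many i.i.d. changes of measure are efficient for this problem [3, 15], and [4] asks for a general principle for choosing among them. Its proposal is that minimizing cross-entropy (CE) nearly minimizes the variance, which would justify the adaptive CE algorithm in models too complex to analyse. The evidence is asymptotic calculation and simulation for Pareto and Weibull sums.

Later work has left the general question open. Chan, Glynn & Kroese [9] found further examples where the two criteria agree, and suggested that they might be asymptotically identical. Homem-de-Mello [13] studied convergence of the adaptive algorithm for a fixed event. Botev, Ridder & Rojas-Nandayapa [5] proved efficiency of a semiparametric CE density for sums, leaving aside the error made in learning it. For general performance functions in fixed dimension, Deo & Murthy [10] obtained efficiency by a different method, which allows dependent inputs but assumes asymptotic homogeneity and regular tails. Monotonicity is used in [2, 6] to obtain bounds on $z$, and [2] points to the difficulty of certifying the iterative CE algorithm.

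We first settle the question of [4] for hazard rate twisting with a common factor. Let the inputs be independent, the event increasing, and $L=\log(1/z)$.

* The CE factor and the variance minimal factor are both close to $n/L$, whatever the model. The ratio of their variances tends to 1 if $n=o((L/\log L)^{2/3})$, and this rate is sharp (Theorem 3.1). With a separate factor for each input the conclusion fails already for $n=2$.
* The adaptive algorithm, with all its sampling errors, finds this factor. For fixed $n$ and an elite fraction below $e^{-n}$, it needs $O(\log L)$ stages with a bounded number of samples in each (Theorem 4.1). Above $e^{-n}$ it can stall.

A common factor is no longer efficient in general once $n$ is of order $L$. Our main result removes this barrier for i.i.d. inputs and symmetric increasing events. This class includes exceedances of sums, trimmed sums, sums of the largest claims and U-statistics with increasing kernels. Following the link between CE and maximum likelihood stressed in [4], we build one explicit sampler for the whole class. Its relative variance is at most $e^{CG}$, where
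$$G=G(n,L)=L^{1/2}+L^{1/3}(\log n)^{2/3}\tag{1}$$
(Theorem 5.1). It is therefore logarithmically efficient whenever $n=z^{-o(1)}$, with no assumption on the distribution. For large $L$ and $L^{1/2}\le n\le e^{cL}$, no algorithm based on evaluating the model, even an adaptive and biased one, improves the order of the worst-case exponent (Theorem 6.1). The closest earlier results known to us are the mixtures of exponential twists in [7, 8], which concern light tails and events determined by a finite-dimensional sample mean.

Section 2 gives the set-up. Sections 3 and 4 treat the common factor, Section 5 the symmetric case, and Section 6 the lower bound. Constants are not optimized.

## 2 Preliminaries

Unless otherwise stated, $c$ and $C$ denote positive absolute constants which may change from line to line. All sets and functions are Borel, "increasing" is meant in the weak sense, and $\psi(y)=y-1-\log y$.

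### 2.1 Increasing events

Write $Y_i=F_i^{-1}(1-e^{-E_i})$ with $E=(E_1,\dots,E_n)$ i.i.d. standard exponential. If $H$ is increasing in each argument, then $H(Y)=h(E)$ with $h$ increasing. The rare event is then the increasing set $A=\{h\ge x\}\subset[0,\infty)^n$. We assume $z=\mathbb P(A)=e^{-L}\in(0,1)$. Unbiased estimators $Z$ are *logarithmically efficient* if $\mathbb EZ^2/z^2=e^{o(L)}$ as $L\to\infty$.

Put $|t|=t_1+\cdots+t_n$, $\ell=\inf_{t\in A}|t|$ and $\mu=\mathbb E[\,|E|\mid A]$. Let $\bar L>n$ solve $n\psi(\bar L/n)=L$. Then
$$\bar L-L=n+n\log(\bar L/n)\sim n\log(L/n)\quad\text{as }L/n\to\infty.\tag{2}$$

**Lemma 2.1** $L\le\ell\le\mu\le\bar L$.

*Proof.* If $t\in A$, then $A$ contains the orthant above $t$, so $e^{-|t|}\le z$. Clearly $\ell\le\mu$. If $\mu>n$, take $\theta=n/\mu$. Jensen's inequality gives
$$(1-\theta)\mu\le\log\mathbb E[e^{(1-\theta)|E|}\mid A]\le L-n\log\theta,$$
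that is, $n\psi(\mu/n)\le L$. □

The orthant argument is the one behind the optimality of Fisher's method of combining tests [17].

### 2.2 Hazard rate twisting and cross-entropy

Under $\mathbb P_\theta$ the $E_i$ are i.i.d. exponential with rate $\theta$. This multiplies all cumulative hazards by $\theta$, as in [14, 15, 16]. The IS estimator and its second moment are
$$Z_\theta=\theta^{-n}e^{-(1-\theta)|E|}1_A,\qquad m(\theta)=\theta^{-n}\int_Ae^{-(2-\theta)|t|}\,dt .$$
Let $\sigma^2(\theta)=m(\theta)-z^2$, with minimizer $\theta_{\rm VM}$. The Kullback–Leibler distance from $\mathbb P(\cdot\mid A)$ to $\mathbb P_\theta$ is minimized by maximizing $n\log\theta-\theta\mu$, which gives $\theta_{\rm CE}=n/\mu$. By Lemma 2.1,
$$Z_\theta\le\theta^{-n}e^{\theta L}z,\qquad 0<\theta\le1.\tag{3}$$

## 3 Parametric cross-entropy minimization — variance minimality

Let $\varepsilon_0=\bar L/L-1$ and $\Theta_\varepsilon=[\,n/((1+\varepsilon)L),\ n/L\,]$.

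**Theorem 3.1** (i) *Let $A$ be increasing and $\varepsilon_0\le\varepsilon\le1/(16\sqrt n)$. Then $\Theta_\varepsilon$ contains $\theta_{\rm CE}$ and $\theta_{\rm VM}$, and*
$$\sigma^2(\theta)\le(1+3n\varepsilon^2)\,\sigma^2(\theta_{\rm VM})\quad\text{for all }\theta\in\Theta_\varepsilon .$$
(ii) *If $n\ge2$ and $L\ge Cn$, there is an increasing event of probability $e^{-L}$ with $\sigma^2(\theta_{\rm CE})\ge e^{cn\varepsilon_0^2}\sigma^2(\theta_{\rm VM})$.*

By (2), $n\varepsilon_0^2\to0$ as $L\to\infty$ if and only if $n=o((L/\log L)^{2/3})$.

*Proof.* (i) Since $\varepsilon_0\ge n/L$, we have $\Theta_\varepsilon\subset(0,1]$. The function $f=\log m$ is infinite for $\theta\ge2$. On $(0,2)$ it is strictly convex, with
$$f'(\theta)=\mu(\theta)-n/\theta,\tag{4}$$
where $\mu(\theta)$ is the mean of $|t|$ under the density proportional to $e^{-(2-\theta)|t|}1_A$. This mean increases with $\theta$, so $L\le\mu(\theta)\le\mu$ for $\theta\le1$. Hence $n/\bar L\le\theta_{\rm CE}\le\theta_{\rm VM}\le n/L$. On $\Theta_\varepsilon$ we have $|f'|\le\varepsilon L$, and this interval has length at most $\varepsilon n/L$. Thus $m(\theta)\le e^{n\varepsilon^2}m(\theta_{\rm VM})$ there.

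To pass to variances, let $A'=A\cap\{|t|\le(1+2\varepsilon)L\}$. Markov's inequality for $|E|-L$ given $A$ shows that $\mathbb P(A')\ge z/2$. Under $\mathbb P_\theta$ the density of $|E|$ is at most $\theta/\sqrt n$, so $\mathbb P_\theta(A')\le2\varepsilon\sqrt n\le1/8$ on $\Theta_\varepsilon$. By Cauchy–Schwarz, $z^2/4\le m(\theta)\mathbb P_\theta(A')$, whence $m(\theta_{\rm VM})\ge2z^2$. The variance ratio is therefore at most $1+2(e^{n\varepsilon^2}-1)\le1+3n\varepsilon^2$.

(ii) Let $A=\{\min_i t_i\ge\lambda/n\}\cup\{|t|\ge s\}$, with $s$ chosen so that both sets have probability $e^{-\lambda}$. By continuity, $\mathbb P(A)=e^{-L}$ for some $\lambda\in[L,L+\log2]$. We have $s\ge\lambda$ and $e^{-\lambda}\ge e^{-s}(s/n)^{n-1}$, so
$$\mu\ge\lambda+\tfrac12(s-\lambda)\ge\lambda+\tfrac12(n-1)\log(\lambda/n).$$
For $\theta\le1/2$, Jensen's inequality and the contribution of the first set give
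$$e^{(1-\theta)\mu(\theta)}\le\frac{z}{\int_Ae^{-(2-\theta)|t|}dt}\le2(2-\theta)^ne^{(1-\theta)\lambda}.$$
Hence $\mu(\theta)\le\lambda':=\lambda+2n$. For large $L/n$ we have $\lambda'<\mu$, and integrating (4) yields
$$f(n/\mu)-f(n/\lambda')\ge n\psi(\lambda'/\mu)\ge\tfrac n2(1-\lambda'/\mu)^2\ge cn\varepsilon_0^2 .$$
The ratio of variances is at least the ratio of second moments. □

**Remark 3.1** For a sum of a fixed number of i.i.d. subexponential terms, $L\sim-\log\overline F(x)$, and $\theta\sim n/L$ recovers the Pareto and Weibull formulas of [4]. For fixed $n$ and $b>0$, (4) also gives $m(b\theta_{\rm CE})/m(\theta_{\rm CE})\to(e^{b-1}/b)^n$ for all increasing events. When $n=2$, the limit is about 1.9 at both $b=0.4$ and $b=2$. These are the endpoints of the range of good performance observed in [4]. □

**Remark 3.2** It matters that the factor is common. Let $A=\{t_1\ge s\}\cup\{t_2\ge bs\}$ with $1<b<2$, which describes the maximum of two Pareto variables. With separate rates, CE chooses $1/\theta_2=\mathbb E[E_2\mid A]\to1$ as $s\to\infty$. The second set alone contributes at least $e^{-(2-\theta_2)bs}=z^{b+o(1)}$ to the second moment. So this choice is not even logarithmically efficient, although by (3) the family has an efficient member. □

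## 4 The adaptive algorithm

We consider the multilevel algorithm of [20], with $\theta$ restricted to $(0,1]$ and a rule for ties. Fix a sample size $N$ and an elite fraction $\rho$. Let $r=\lfloor\rho N\rfloor\ge1$ and $v_0=1$. Stage $j=0,1,\dots$ is as follows.

1. Draw $t^1,\dots,t^N$ from $\mathbb P_{1/v_j}$. Rank them by $h$, breaking ties in favour of larger $|t|$.
2. If at least $r$ points lie in $A$, the points in $A$ form the elite and the stage is *final*. Otherwise the $r$ best points form the elite.
3. With $W_k=e^{-(1-1/v_j)|t^k|}$ and sums over the elite, put
$$v_{j+1}=\max\Big\{1,\ \frac{\sum W_k|t^k|}{n\sum W_k}\Big\}.$$

Let $T$ be the number of stages, including the final one. The output is $\hat\theta=1/v_T$.

**Theorem 4.1** *Let $a>1$ and $\varepsilon,\delta\in(0,1)$. There is $K=K(a,\varepsilon,\delta)$ with the following property. For every $n$ and every increasing $h$, if $L\ge Kn$, $\rho=e^{-an}$ and $N\ge K^n$, then*
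$$\mathbb P\big(T\le K\log(L/n),\ \hat\theta\in\Theta_\varepsilon\big)\ge1-\delta .$$

The proof compares the algorithm with a random walk whose law does not depend on the model. Put $w_j=nv_j/\ell$ and $\kappa=2/(a+1)<1$. We take $K$ so large that $r\ge2/(a-1)$ and $w_0\le1$.

**Lemma 4.1** *There are variables $X_j>0$, each independent of the earlier stages and with $\mathbb E[1/X_j]\le\kappa$, such that at every non-final stage*
$$w_jX_j\le\min(1,w_{j+1}).\tag{5}$$
*Consequently*
$$\mathbb P(T>k)\le\frac\ell n\,\kappa^k,\qquad \mathbb E\sum_{j<T}\min(w_j,1)^2\le\frac2{1-\kappa}.\tag{6}$$

*Proof.* Let $U(t)$ be the $\mathbb P_{1/v_j}$-probability that a new point ranks at least as high as $t$. Ties in the ranking have probability 0, so the $U(t^k)$ are i.i.d. uniform given the past. Let $e^{-nX_j}$ be the $r$th smallest of them.

The orthant above $t$ shows that $U(t)\ge e^{-|t|/v_j}$. Hence the $r$ best points have $|t|\ge nv_jX_j$, which gives $w_{j+1}\ge w_jX_j$ at a non-final stage. At such a stage one of these points lies outside $A$, and for it $U(t)\ge\mathbb P_{1/v_j}(A)\ge e^{-\ell/v_j}$. This gives $w_jX_j\le1$.

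Next, $nX_j$ is distributed as $\sum_{i=r}^NE_i/i$ with i.i.d. standard exponential $E_i$. Since $1+s/i\ge(1+s/r)^{r/i}$ and $\sum_{i=r}^N1/i\ge an$,
$$\mathbb E\frac1{X_j}=n\int_0^\infty\prod_{i=r}^N\frac1{1+s/i}\,ds\le n\int_0^\infty(1+s/r)^{-ran}ds=\frac n{an-1/r}\le\kappa .$$

Suppose a stage starts with $w_j\ge y$, where $y\le1$. By (5), it can begin a run of $k$ non-final stages only if $yX_j\cdots X_{j+k-1}\le1$. By Markov's inequality this has conditional probability at most $\kappa^k/y$. Taking $j=0$ gives the first bound in (6). Starting instead from the first stage with $w_j\ge y$, we see that the expected number of such stages is at most $1/((1-\kappa)y)$. Integrating against $2y\,dy$ over $(0,1)$ gives the second bound. □

We also need an elementary fact. Consider at most $N$ numbers $x_k$, of which at least $\pi N/2$ are at most $b$. Then for $\beta>0$,
$$\frac{\sum x_ke^{-\beta x_k}}{\sum e^{-\beta x_k}}\le b+\frac1\beta\log\frac2\pi .\tag{7}$$
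Indeed, $\beta$ times the left side equals the entropy of the normalized weights, which is at most $\log N$, minus $\log\sum e^{-\beta x_k}$.

*Proof of Theorem 4.1.* Condition on the past at stage $j$, and write $w=w_j$. Let $S$ be the average of the $r$ largest values of $|t^k|/(nv_j)$. By convexity, $\mathbb Ee^{nS/2}\le(N/r)2^n\le(4e^a)^n$. Hence $\mathbb Ee^{S/2}\le4e^a$ and
$$\mathbb P(S\ge y)\le4e^{a-y/2}.\tag{8}$$
Let $\eta=\delta(1-\kappa)/12$. We choose $w^-<1<w^+$ and then $K$, depending only on $a,\varepsilon,\delta$, so that each of the following events has conditional probability at most $\eta\min(w,1)^2$.

(a) *The stage is non-final and $w_{j+1}>w^+$.* The weights decrease in $|t|$, so the weighted mean of the elite is at most its plain mean. Thus $w_{j+1}\le\max(w_0,wS)$. With (5), the event requires both $S>w^+/w$ and $1/X_j\ge w$. For $w\le\sqrt{w^+}$ use (8), and otherwise use $\mathbb P(1/X_j\ge w)\le\kappa/w$. The bound follows for large $w^+$.

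(b) *The stage is final and $w<w^-$.* Then $r$ points have $|t|\ge\ell$, so $S\ge1/w$. The bound follows from (8) for small $w^-$.

(c) *We have $w^-\le w\le w^+$, and fewer than $\pi N/2$ points lie in $A'=A\cap\{|t|\le(1+\varepsilon)\ell\}$, where $\pi=\mathbb P_{1/v_j}(A')$.* Choose $t^*\in A$ with $|t^*|\le(1+\varepsilon/2)\ell$. Then $A'$ contains the simplex $\{t\ge t^*:|t-t^*|\le\varepsilon\ell/2\}$, so
$$\pi\ge v_j^{-n}e^{-2\ell/v_j}\frac{(\varepsilon\ell/2)^n}{n!}\ge q^n,\qquad q=\frac{\varepsilon e^{-2/w^-}}{2w^+}.$$
By Chebyshev's inequality the event has probability at most $4/(Kq)^n$, which is small enough for large $K$.

By (6), with probability at least $1-\delta/2$ none of these events ever occurs. In that case the final stage has $w\in[w^-,w^+]$, so $v_j\ge w^-K\ge2$. Now (7), with $\beta=1-1/v_j\ge1/2$, and Lemma 2.1 give
$$L\le n/\hat\theta\le(1+\varepsilon)\bar L+2\log(2/q^n).$$
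By (2), the right side is at most $(1+4\varepsilon)L$ for large $K$. Also $\ell\le2L$, so (6) gives $\mathbb P(T>K\log(L/n))\le\delta/2$ for large $K$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. □

**Corollary 4.1** *In the setting of Theorem 4.1, take $N=\lceil K^n\rceil$ and then average $\lceil(e/\hat\theta)^n/(\delta\varepsilon^2)\rceil$ new replicates of $Z_{\hat\theta}$. With probability at least $1-2\delta$, the relative error is at most $\varepsilon$ and the total number of evaluations of $H$ is at most $(K'L/n)^n$, where $K'=K'(a,\varepsilon,\delta)$.*

*Proof.* The final elite lies in $A$, so every output satisfies $\hat\theta\le n/L$. By (3), $m(\hat\theta)\le(e/\hat\theta)^nz^2$. Apply Chebyshev's inequality and Theorem 4.1. □

The cost is polynomial in $L$ for fixed $n$, and $e^{o(L)}$ for $n=o(L)$. The next result shows that the threshold $e^{-n}$ for $\rho$ cannot be raised. That a large $\rho$ may stall the iteration is known from examples with exponential inputs [20].

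**Proposition 4.1** *Let $h$ be continuous, increasing and homogeneous of degree one, with $\max_{|t|=1}h(t)=1$. Suppose $\mathbb P(h(E)\ge n)<\rho<1$. Then there are $x_0,N_0,\gamma>0$ such that $\mathbb P(T\le e^{\gamma N})\le e^{-\gamma N}$ for all $x\ge x_0$ and $N\ge N_0$.*

*Proof.* Choose $0<b<b'<n$ with $\mathbb P(h(E)\ge b)<\rho$. The set $D=\{h\ge b,\ |t|\le b'\}$ has probability $\pi>0$. Call a stage regular if, among the rescaled points $t^k/v_j$, fewer than $r$ have $h\ge b$, at least $\pi N/2$ lie in $D$, and the sum of all norms is at most $2nN$. By Chernoff bounds, a stage is irregular with probability at most $e^{-2\gamma N}$ for some $\gamma>0$ and all large $N$.

A regular stage with $nv_j\le x$ is non-final and has $v_{j+1}\le4v_j/\rho$. Its elite contains all rescaled points in $D$. Hence (7), with $\beta=v_j-1$, gives $v_{j+1}\le v_j$ once $v_j$ exceeds some constant $v^*>1$. So if $x\ge4nv^*/\rho$, then $v_j\le4v^*/\rho$ and the algorithm cannot stop before the first irregular stage. A union bound concludes the proof. □

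For $h=n\min_it_i$ the condition is $\rho>e^{-n}$. For Weibull sums with $\overline F(y)=e^{-y^\beta}$, $\beta<1$, it is $\rho>\mathbb P(Y_1+\cdots+Y_n\ge n^{1/\beta})$.

## 5 Nonparametric cross-entropy minimization — symmetric events

For $A=\{\min_it_i\ge L/n\}$ one has $m(\theta)=z^{2-\theta}(\theta(2-\theta))^{-n}$. Thus no common factor is efficient when $n$ is of order $L$ or larger, and another change of measure is needed.

From now on the $Y_i$ are i.i.d. with distribution $F$, and $H$ is symmetric and increasing. Let $0<u_1\le\cdots\le u_n\le1$ be the ordered values of the uniform variables $e^{-E_i}$, and put $u_0=0$. We regard $A$ as a decreasing set of such vectors $u$, and $\mathbb P$ as the law of uniform order statistics.

Hazard rate twisting reweights $\mathbb P$ by $(\prod 1/u_k)^{1-\theta}$. Here $\prod1/u_k$ is the maximum of the likelihood $\prod g_k(u_k)$ over decreasing densities $g_k$ on $(0,1]$. To exploit symmetry, we require the $g_k$ to be equal. The maximizer is then Grenander's estimator [11], and the maximal log likelihood is
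$$J(u)=-\sum_{k=1}^n\log s_k,\qquad s_k=n(\underline u_k-\underline u_{k-1}),$$
where $\underline u$ is the greatest convex minorant of $k\mapsto u_k$ on $\{0,\dots,n\}$. For $0<\theta\le1$ define
$$d\mathbb Q_\theta=M^{-1}e^{(1-\theta)J}\,d\mathbb P,\qquad M=\mathbb Ee^{(1-\theta)J},\qquad Z^*_\theta=Me^{-(1-\theta)J}1_A .$$
This is a tempered form of Shtarkov's normalized maximum likelihood distribution [21]. The estimator $Z_\theta^*$ is unbiased under $\mathbb Q_\theta$. Put
$$R=\theta^{-1}+\theta^{-1/2}\log n .$$

**Theorem 5.1** *For every $n$, every $F$, every symmetric increasing event and every $\theta\in(0,1]$,*
$$Z^*_\theta\le z\exp(2\theta L+CR).\tag{9}$$
*In particular, with $G$ as in (1) and $\theta=\min(1,G/L)$, we have $Z_\theta^*\le ze^{CG}$, and the relative variance is at most $e^{CG}$.*

The first of two lemmas also shows how to sample from $\mathbb Q_\theta$. Let $\gamma(y)=\Gamma(y)e^yy^{-y}$ and $b_k=\gamma(\theta k)/\gamma(k)$. Define $B_0=1$ and $kB_k=\sum_{j=1}^kb_jB_{k-j}$.

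**Lemma 5.1** *We have $M=B_n/(\theta b_n)\le e^{CR}$, and the following steps generate $u$ from $\mathbb Q_\theta$.*

1. *Split $n$ into lengths $n_1,\dots,n_d$: when $k$ units remain, choose the next length to be $j$ with probability $b_jB_{k-j}/(kB_k)$.*
2. *Draw $(a_1,\dots,a_d,a_{d+1})$ from the Dirichlet$(\theta n_1,\dots,\theta n_d,1)$ distribution.*
3. *For $i\le d$, split $a_i$ into $n_i$ uniform spacings. Rotate them cyclically so that the $k$th partial sum is at least $ka_i/n_i$ for all $k$.*
4. *Concatenate the blocks in increasing order of $a_i/n_i$, and let $u$ be the sequence of partial sums.*

*Proof.* We use the following classical fact, which goes back to [22]; see [1], and [12] for uniform samples. Take $n$ exchangeable increments such that a.s. no two distinct nonempty subsets have the same mean. Cut them into blocks whose lengths are the cycle lengths of an independent uniform permutation. Rotate each block so that its path lies above its chord, and order the blocks by increasing mean. The resulting path has the law of the original one, and the blocks are the faces of its convex minorant.

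Applied to uniform spacings, this proves the sampling statement for $\theta=1$, where all $b_k=B_k=1$. In that construction $e^J=\prod_i(n_i/(na_i))^{n_i}$. Reweighting by $e^{(1-\theta)J}$ therefore changes the Dirichlet parameters from $n_i$ to $\theta n_i$ and leaves steps 3 and 4 unchanged. It gives the lengths the weight
$$\frac{\Gamma(n+1)}{\Gamma(\theta n+1)}\prod_i\Big(\frac{n_i}n\Big)^{(1-\theta)n_i}\frac{\Gamma(\theta n_i)}{\Gamma(n_i)}=\frac1{\theta b_n}\prod_ib_{n_i}.$$
In a uniform permutation, the cycle containing a given element has uniform length. Conditioning on it gives $\mathbb E\prod b_{n_i}=B_n$, and also the probabilities in step 1.

The recursion says that $B_n$ is the coefficient of $y^n$ in $\exp(\sum_{k\le n}b_ky^k/k)$. Hence $\log B_n\le\sum_{k\le n}b_k/k$. By Stirling's formula, $\gamma(k)\ge ck^{-1/2}$ and $\gamma(y)\le C(y^{-1}+y^{-1/2})$, so
$$b_k\le C(\theta^{-1}k^{-1/2}+\theta^{-1/2}).$$
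Finally $b_n\ge1$ because $\gamma$ decreases. Summing over $k$ gives $\log M\le CR$. □

The set-up takes $O(n^2)$ operations. Each replicate takes $O(n\log n)$ operations and one evaluation of $H$, at $Y_k=F^{-1}(1-u_k)$.

Let $\omega(y)=\min(y^2,|y|)$. We shall use the elementary relations
$$\psi(e^y)\ge\omega(y)/e,\qquad J(u)=\sum_k\psi(s_k)+n(1-u_n).\tag{10}$$
Let $p(u)$ be the probability that a new ordered uniform sample is at most $u$ in every coordinate.

**Lemma 5.2** *For all $u$ and $\theta\in(0,1]$, $\ p(u)\ge\exp(-(1+\theta)J(u)-CR)$.*

*Proof.* Let $\nu_k$ be the number of points of the new sample in $(\underline u_{k-1},\underline u_k]$, and put $S_k=\sum_{i\le k}(\nu_i-1)$. If all $S_k\ge0$, the new sample is at most $\underline u\le u$. (This is the parking function expansion of [19].) We keep only paths in a corridor. Put
$$\epsilon=\theta/64,\qquad \phi(y)=\min(\epsilon y,\ \epsilon^{1/4}y^{1/2}),\qquad \phi_k=\phi(\min(k,n-k)),$$
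and let $\mathcal C=\{0\le S_k\le6\phi_k\text{ for all }k\le n\}$. Note that $\mathcal C$ forces $S_n=0$. The multinomial formula and $n!\ge(n/e)^n$ give
$$p(u)\ge\mathbf E\Big[\prod_ks_k^{\nu_k};\ \mathcal C\Big],\tag{11}$$
where under $\mathbf P$ the $\nu_k$ are i.i.d. Poisson with mean 1.

*The integrand.* The numbers $y_k=\log s_k$ increase. Two summations by parts show that on $\mathcal C$,
$$\sum_k\nu_ky_k=-J-\sum_{k<n}S_k(y_{k+1}-y_k)\ge-J-\sum_{k<n}6\phi_k(y_{k+1}-y_k)\ge-J-\sum_kd_k|y_k|,$$
where $d_k=6|\phi_k-\phi_{k-1}|$. Concavity of $\phi$ gives $d_k\le6\epsilon\le\theta/e$ and $\sum d_k^2\le C\theta^{1/2}(1+\log n)$. For $0\le d\le\lambda$ we have $d|y|\le\lambda\omega(y)+d^2/(4\lambda)$. Taking $\lambda=\theta/e$ and using (10), we get $\sum d_k|y_k|\le\theta J+CR$.

*The corridor.* By (11), it remains to show that $\mathbf P(\mathcal C)\ge e^{-CR}$. We use the block argument of small deviation theory [18]. Let $V_k=\phi_k^2$, so that $|V_k-V_{k-1}|\le2\epsilon^{1/2}\le1/4$. Let $k_0=\lceil m_0/\epsilon\rceil$, with $m_0$ a large absolute constant. If $n<3k_0$, the path with all $\nu_k=1$ lies in $\mathcal C$ and has probability $e^{-n}\ge e^{-CR}$.

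Otherwise $V_k\ge m_0$ on $[k_0,n-k_0]$. Divide this interval into blocks, giving a block that starts at $k$ the length $\lceil V_k\rceil$ and adding any remainder to the last block. A block $[k,k']$ then has length between $V_k$ and $3V_k$, and on it $V$ lies between $V_k/4$ and $7V_k/4$.

By Donsker's theorem and compactness, for large $m_0$ there is an absolute $p_0>0$ with the following property. From any $S_k\in[\phi_k,2\phi_k]$, with probability at least $p_0$ the walk stays in $[0,3\phi_k]$ during the block and ends in $[\phi_{k'},2\phi_{k'}]$. Such a path stays in the corridor. The number of blocks is at most
$$2\sum_{k=k_0}^{n-k_0}\frac1{V_k}\le4\sum_{k=k_0}^n\Big(\frac1{\epsilon^2k^2}+\frac1{\epsilon^{1/2}k}\Big)\le CR .$$

Before time $k_0$ keep the walk at 0, and at time $k_0$ let it jump to $\lceil\phi_{k_0}\rceil\le m_0+2$. After time $n-k_0$ let it descend by unit steps to 0 and remain there. This respects the corridor because $2\phi$ is 1-Lipschitz. The two end pieces have probability at least $ce^{-2k_0}\ge e^{-CR}$. The Markov property completes the proof. □

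*Proof of Theorem 5.1.* If $u\in A$, then $p(u)\le z$. Lemma 5.2 gives $(1+\theta)J\ge L-CR$, and so $(1-\theta)J\ge(1-2\theta)L-CR$. With Lemma 5.1 this proves (9).

If $\theta=G/L\le1$, then $\theta L=G$ and $R\le2G$, because $G^2\ge L$ and $G^{3/2}\ge L^{1/2}\log n$. If $G>L$, then $Z_1^*\le1\le ze^G$. Finally, a nonnegative unbiased estimator bounded by $ze^{CG}$ has second moment at most $z^2e^{CG}$. □

**Remark 5.1** It is not necessary to know $L$. Mix the measures $\mathbb Q_{2^{-j}}$, $j\ge0$, with weights $1/((j+1)(j+2))$. For $L\ge1$, some $j\le1+\log_2L$ gives the value of $\theta$ in Theorem 5.1 up to a factor 2. The bound $e^{CG}$ therefore holds for this mixture, which depends on $n$ alone. □

**Remark 5.2** The number of inputs may be geometric, with point probabilities $p_n$. Write $z=\sum_{n\ge1}p_nz_n$. Draw $n$ with probability $1/(n(n+1))$ and return $n(n+1)p_nZ^*_\theta$. By (9), for $\theta\le1/2$ this is at most
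$$z^{1-2\theta}\sup_n\,n(n+1)p_n^{2\theta}e^{CR}\le z^{1-2\theta}e^{C'/\theta},$$
where $C'$ depends only on the geometric parameter. With $\theta=L^{-1/2}$ and the Pollaczek–Khintchine formula, one scheme is thus logarithmically efficient for the waiting time tail of every stable M/G/1 queue. □

## 6 A matching lower bound on the complexity

An algorithm may now test whether points $u$ of its choice belong to $A$. It may be randomized, adaptive and biased, and it may know $n$ and $L$. Since $H$ can be the indicator of $A$, this covers all methods based on evaluating $H$. The inputs may have any continuous distribution.

**Theorem 6.1** *There are absolute constants $c,L_0>0$ such that the following holds for $L\ge L_0$ and $L^{1/2}\le n\le e^{cL}$. Suppose that, for every symmetric increasing event with $z\ge e^{-L}$, an algorithm returns a value in $[z/2,3z/2]$ with probability at least $3/4$. Then for one such event its expected number of tests is at least $e^{cG(n,L)}$.*

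By (9), $e^{CG}$ replicates suffice for the same task. In this range the logarithm of the complexity is therefore of exact order $G$. In particular, no method is logarithmically efficient for the whole class when $n=\lfloor e^{c'L}\rfloor$ with $0<c'\le c$.

**Lemma 6.1** *If $u\le u'$, with minorant slopes $s_k$ and $s'_k$, then*
$$J(u)-J(u')\ge\sum_k\psi(s_k/s_k')\ge e^{-1}\sum_k\omega(\log s_k-\log s'_k).$$

*Proof.* The minorants are ordered, so the partial sums of $s$ are at most those of $s'$. Since $1/s_k'$ is positive and decreasing, summation by parts gives $\sum s_k/s_k'\le n$. This is the first inequality, and (10) gives the second. □

**Lemma 6.2** *Fix $K\ge1$ and put $D=200KG$. There are $c,L_0>0$, depending only on $K$, such that for $L\ge L_0$ and $L^{1/2}\le n\le e^{cL}$ there is a family of at least $2e^{cG}$ convex vectors $u$ with a common value $J(u)=J_0\le L/2$, any two of which satisfy*
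$$\sum_k\omega(\log s_k-\log s_k')\ge D/2.\tag{12}$$

*Proof.* We first find $d$, at least a constant multiple of $G$, and positive integers $k_i$ and numbers $0<\eta_i\le h_i$ for $i\le d$, such that $h_i-\eta_i\ge h_{i+1}+\eta_{i+1}$ and
$$k_i\,\omega(\eta_i)\ge D/d,\qquad\sum_ik_i\,\omega(2h_i)\le L/6,\qquad n':=2\sum_ik_i\le n/2.\tag{13}$$

If $\log n\le L^{1/4}$, then $G\le2L^{1/2}$. Take
$$d=\lfloor L/(24D)\rfloor,\quad k_i=1,\quad\eta_i=D/d\ge1,\quad h_i=(2(d-i)+1)D/d .$$
The middle sum in (13) is at most $4dD\le L/6$, and $4d\le L^{1/2}\le n$.

If $\log n>L^{1/4}$, then $(G/2)^{3/2}\le L^{1/2}\log n\le G^{3/2}$. Put $\tau=(768D/L)^{1/2}$, which is at most 1 for small $c$ and large $L_0$. Take
$$d=\Big\lfloor\frac{\log n}{4\tau}\Big\rfloor,\quad h_i=\tfrac12e^{-\tau i},\quad\eta_i=\tfrac14\tau h_i,\quad k_i=\Big\lceil\frac D{d\eta_i^2}\Big\rceil .$$
Then $d$ is of order $G$ and $d\le D$, so $k_i\le2D/(d\eta_i^2)$. The ordering condition follows from $1-\tau/4\ge e^{-\tau}(1+\tau/4)$. The middle sum in (13) is at most $128D/\tau^2=L/6$. Consequently $n'\le(L/3)e^{2\tau d}\le L\sqrt n/3\le n/2$ for large $L$.

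Now associate slopes with each word in $\{0,1\}^d$. The first $n'$ indices form consecutive blocks of lengths $2k_i$. If bit $i$ is 0, put $\log s_k=-h_i$ throughout block $i$. If it is 1, put $\log s_k=-h_i-\eta_i$ on the first half and $-h_i+\eta_i$ on the second. For $k>n'$ put $s_k=\bar s$, where $\bar s\ge1$ is chosen so that $\sum s_k=n$ for the all-ones word.

For every word the slopes increase and, by convexity of the exponential, sum to at most $n$. Hence they define a convex vector $u$. All words have the same value $J_0=-\sum\log s_k$.

We bound $J_0$ by applying (10) to the all-ones word. For $y\le0$, both $\psi(e^y)$ and $(1-e^y)^2$ are at most $\omega(y)$. By Cauchy–Schwarz,
$$(n-n')\psi(\bar s)\le\frac{\big(\sum_{k\le n'}(1-s_k)\big)^2}{2(n-n')}\le\frac12\sum_{k\le n'}\omega(\log s_k).$$
Thus $J_0\le3\sum k_i\omega(2h_i)\le L/2$.

By the Gilbert–Varshamov argument, there are at least $e^{d/8}$ words at mutual Hamming distance at least $d/4$. Each differing bit contributes at least $2D/d$ to (12). Decreasing $c$ and increasing $L_0$ if necessary, we obtain the required family. □

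*Proof of Theorem 6.1.* For small $c$ and large $L_0$, the ratio $G/L$ is as small as we wish. Apply Lemmas 5.1 and 5.2 with $\theta=G/L$. Together with Markov's inequality they give an absolute $K\ge1$ such that
$$\mathbb P(J\ge y)\le e^{-y+KG}\ \ (0\le y\le L),\qquad p(u)\ge e^{-J(u)-KG}\ \ (J(u)\le L).\tag{14}$$
We may assume $10KG\le L$. Take the family of Lemma 6.2, and for each member $v$ put
$$A_0=\{J\ge J_0+4KG\},\qquad A_v=A_0\cup\{u:u\le v\}.$$
By Lemma 6.1 these sets decrease in $u$, so they are symmetric increasing events.

The vector $u_k=(k/n)e^{-(J_0+4KG)/n}$ has $J(u)=J_0+4KG$, so (14) gives $\mathbb P(A_0)\ge e^{-J_0-5KG}\ge e^{-L}$. Again by (14),
$$\mathbb P(A_0)\le e^{-J_0-3KG}\le\tfrac14p(v)\le\tfrac14\mathbb P(A_v).$$
Thus all these events belong to the class, and no answer is acceptable for both $A_0$ and $A_v$.

The sets $A_v\setminus A_0$ are disjoint. To see this, suppose $u\notin A_0$ lies below two members of the family. Then $J(u)-J_0<4KG$. By Lemma 6.1 and $\omega(y+y')\le4\omega(y)+4\omega(y')$, the sum in (12) for those two members is at most $32eKG<D/2$, a contradiction.

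Run the algorithm on $A_0$ and on $A_v$ with the same random numbers. The outputs must differ with probability at least $1/2$. They can differ only if the run on $A_0$ tests a point of $A_v\setminus A_0$. Summing over the disjoint sets, we find that the run on $A_0$ makes at least $e^{cG}$ tests on average. □
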